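# Minimax scaling laws for watermarked and masked recursive density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that is retrained on a corpus containing its own unlabeled outputs learns less from each real sample. We determine how much less for general classes of densities on an atomless space, when the real fraction after the first batch is at most one half. Consider any class of polynomial metric entropy for which the classical entropy bound gives the correct total variation rate $N^{-\beta}$ from $N$ clean samples. For estimators that tolerate misspecification, we characterize the achievable nonincreasing loss sequences up to constants. The characterization covers all batch sizes, all content-independent watermark detectors, and bounded but unknown curation of the synthetic samples. When synthetic samples swamp the real ones and the real sample count grows at most geometrically, the optimal exponent is $\beta/(1+\beta)$. A masking procedure attains this exponent with any estimator of clean exponent $\beta$, used as a black box, and needs no knowledge of the contamination. For Hölder classes the law holds among all estimators and extends to squared Hellinger loss. For corpora of polynomial size it also extends to KL loss, with a sharp logarithmic factor. Finally, at a fixed real fraction and a fixed positive level of curation, every fixed informative detector raises the total variation exponent from $\beta/(1+\beta)$ to $\beta$.

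## I. Introduction

Generative models trained on the outputs of their predecessors can degrade, a phenomenon known as model collapse [1]. A milder form of the damage is a worse scaling law [2]: the loss falls more slowly as data accumulate. Most analyses of this effect fix a training rule. They leave open which scaling law the best rule can achieve.

Kanabar and Gastpar [3], [4] posed this as a minimax problem on a finite alphabet. In most regimes, a batch of $n$ samples with real fraction $\alpha$ is worth $n\alpha^2$ clean samples. A watermark changes this by only a constant factor unless its false negative rate vanishes. They also introduced *masking*, in which the estimator occasionally releases a point mass so that real samples stand out in the next batch.

In this work, we study general classes of densities. On an atomless space, every release can be masked slightly: it avoids a random set of probability about $\epsilon$. This adds about $\epsilon$ to the loss and certifies an $\epsilon$ fraction of the next real samples. If the clean rate is $N^{-\beta}$, the balance $\epsilon=(N\epsilon)^{-\beta}$ gives
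$$\epsilon=N^{-\beta/(1+\beta)}. \tag{1}$$
Thus any amount of self-contamination adds at most one to the reciprocal of the scaling exponent.

Our main result is a converse for general classes, obtained by a reduction from i.i.d. estimation. It applies to estimators that tolerate misspecification, and it is tight whenever the class has polynomial entropy and the i.i.d. entropy bound is tight. Together with an upper bound, it identifies three sources of information: knowledge of the synthetic distribution, the watermark, and the mask.

We also let users curate which synthetic samples enter the corpus, so that their distribution is known only approximately. Slight curation removes the first source of information. Watermarks with a constant false negative rate can then change the exponent.

### A. Notation

We identify densities with their distributions. The losses are $\mathrm{TV}(p,q)=\frac12\int|p-q|$, $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\mathrm{KL}(p\|q)$. They satisfy $\mathrm{TV}^2\le h^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. We write $d(p,\mathcal F)=\inf_{f\in\mathcal F}\mathrm{TV}(p,f)$.

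Logarithms are natural. The constants $c,C>0$ may change between lines. The symbols $O$ and $\Theta$ refer to all stages $t$, or to all sufficiently small $\epsilon$.

### B. Related work

The closest results are the finite-alphabet bounds of [3], [4], whose sampling and detector models we adopt. A lower bound of order $N^{-1/2}$ in squared loss, corresponding to $\beta=1$ in (1), already appears in [3]. For general classes at a fixed real fraction $\alpha$, Wang, Niu and Li [5] give an upper bound with exponent $\min\{\beta,\alpha\}$ for plain retraining. Plain retraining with a vanishing real fraction is analyzed for multinomial and Gaussian models in [6], [7]. Recursive classification is studied in [8], [9], and Amin et al. [8] already trade present accuracy for future information. Curation by a reward model is studied in [10].

Several tools are borrowed. Our masks resemble the hard red lists of [11], and our signed detector weights follow the noisy-label correction of [12]. We use Yatracos's minimum distance estimator [13], the entropy method of [14], [15], and Huber's idea of clipping likelihood ratios [16].

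## II. Problem Setup

Let $\mu$ be an atomless probability measure on a standard Borel space. Let $\mathcal F$ be a nonempty class of $\mu$-densities that is totally bounded in TV. The ground truth $p$ is a $\mu$-density.

### A. Sampling procedure

*Initial samples.* Stage $0$ provides $n_0\ge1$ i.i.d. samples from $p$. We set $\alpha_0=1$.

*Recursive estimation.* After stage $t$, the estimator releases a distribution $\hat P_t$. It may depend on all past observations and on private randomness, and it need not lie in $\mathcal F$. Stage $t\ge1$ provides $n_t\ge 1$ conditionally independent samples. Each is real, drawn from $p$, with probability $\alpha_t\in(0,1/2]$. Otherwise it is synthetic, drawn from $\tilde P_t$. The expected number of real samples so far is $N_t=\sum_{i=0}^tn_i\alpha_i$.

*Curation.* A curator who knows $p$ and the past chooses $\tilde P_t\ll\hat P_{t-1}$ subject to
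$$\left|\frac{d\tilde P_t}{d\hat P_{t-1}}-1\right|\le\rho_t,\qquad\rho_t\in[0,1].$$
The estimator does not see this choice. The model of [3], [4] has $\rho_t=0$.

*Watermarking.* Each sample at stage $t\ge1$ comes with a detector output $W$ in a finite alphabet. Given the provenance, $W$ is independent of the sample and of the past. Its law is $Q_{1,t}$ for real samples and $Q_{0,t}$ for synthetic ones. Put
$$\bar Q_t=\alpha_tQ_{1,t}+(1-\alpha_t)Q_{0,t},\qquad\chi_t^2=\chi^2(Q_{1,t}\|\bar Q_t).$$
Having no detector corresponds to $\chi_t^2=0$. Unless stated otherwise, the estimator knows the schedule $(n_t,\alpha_t,\rho_t,Q_{0,t},Q_{1,t})_t$.

### B. Measuring performance

A poor release can make the next batch more informative, so we evaluate whole sequences of losses.

**Definition 1 (Achievability).** Let $b\ge0$. A sequence $(\epsilon_t)$ in $(0,1]$ is *$b$-achievable* if some sequence of estimators satisfies
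$$E\,\mathrm{TV}(p,\hat P_t)\le\epsilon_t+b\,d(p,\mathcal F)$$
for every stage $t$, density $p$ and curator.

The second term is the usual allowance for misspecification.

Let $H(\epsilon)$ be the logarithm of the size of a smallest $\epsilon$-cover of $\mathcal F$ in TV, with centers in $\mathcal F$. Let $m(\epsilon)$ be the least number of i.i.d. samples from which every $p\in\mathcal F$ can be estimated to TV error $\epsilon$ with probability $2/3$. The classical entropy bound [13] is $m(4\epsilon)\le C(1+H(\epsilon))/\epsilon^2$.

**Definition 2 (Regular classes).** $\mathcal F$ is *regular with exponent* $\beta=1/(2+\gamma)$, where $\gamma>0$, if $H(\epsilon)=O(\epsilon^{-\gamma})$ and $m(\epsilon)=\Theta(\epsilon^{-1/\beta})$.

Regularity concerns only the i.i.d. problem. For example, Hölder classes of smoothness $s$ on $[0,1]^d$ are regular with $\gamma=d/s$.

## III. Main results

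**Definition 3 (Effective sample size).** For a sequence $(\epsilon_t)$ and $\theta>0$, let
$$S_t(\theta)=n_0+\sum_{i=1}^tn_i\Big(\alpha_i^2\,\mathbf 1\{\rho_i\le\alpha_i\theta\}+\alpha_i^2\chi_i^2+\alpha_i\epsilon_{i-1}\Big). \tag{2}$$

The three terms come from knowledge of the synthetic distribution, from the watermark, and from masking.

### A. Minimax bounds with watermarking and curation

The first two theorems do not require regularity.

**Theorem 1 (Lower bound).** For every $b\ge0$ and integer $J\ge1$ there is a constant $C=C(b,J)$ with the following property. Let $(\epsilon_t)$ be nonincreasing and $b$-achievable. Fix $t$ and put
$$m=m(C\epsilon_t),\qquad K=\frac{H(\epsilon_t)}{\epsilon_t^2\,m}.$$
If $m\ge C$ and $K\epsilon_t\le1/C$, then
$$S_t(CK\epsilon_t)\ge\frac{m}{C\,K^{1+1/J}}.$$

Here $K$ is the slack in the classical entropy bound. For a regular class it stays bounded as $\epsilon_t\to0$.

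**Theorem 2 (Upper bound).** There is an absolute constant $C$ such that, for every sequence $(\epsilon_t)$ in $(0,1]$, some sequence of estimators satisfies
$$E\,\mathrm{TV}(p,\hat P_t)\le18\,d(p,\mathcal F)+C\left(\epsilon_t+\sqrt{\frac{1+H(\epsilon_t)}{S_t(\epsilon_t)}}\right)$$
for every stage $t$, density $p$ and curator.

### B. Performance of a masked black-box estimator

*1) The masking process.* Fix a point $x_*$. To draw a *$(\delta,\lambda)$-mask* $\mathcal M$, take a finite partition whose cells have probability at most $\lambda$ under every $f\in\mathcal F$. Include each cell independently with probability $\delta$, and remove $x_*$. Such partitions exist because $\mathcal F$ is uniformly integrable and $\mu$ is atomless.

We write $q^{\mathcal M}$ for $q$ conditioned on the complement of $\mathcal M$. If $q(\mathcal M)=1$, we let $q^{\mathcal M}$ be the point mass at $x_*$.

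*2) Performance.* Suppose a base estimator has expected loss $\ell$ at most $\epsilon$, uniformly on $\mathcal F$, from $k(\epsilon)$ i.i.d. samples.

**Theorem 3 (Black-box masking).** The base estimator can be converted into a sequence of masked estimators with the following guarantee for all $p\in\mathcal F$, curators, stages $t$ and integers $j\ge1$.

(a) If $\ell$ is TV or $h^2$, then
$$N_t\ge2^{j+4}\big(k(2^{-j})+j\big)\quad\Longrightarrow\quad E\,\ell(p,\hat P_t)\le C2^{-j},$$
where $C$ is absolute. The conversion uses neither the schedule nor the detector. The guarantee persists if an adversary inserts into each batch any finite number of outputs selected from any earlier releases.

(b) Let $\ell$ be KL. Suppose that $f\le\Gamma f'$ for all $f,f'\in\mathcal F$ and that the base estimator takes values in $\mathcal F$. Then
$$N_t\ge2^{j+4}\big(k(j2^{-j})+j\big)\quad\Longrightarrow\quad E\,\mathrm{KL}(p\|\hat P_t)\le C_\Gamma2^{-j}\Big(j+\log\big((t+2)n_{t+1}\big)\Big).$$
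Of the schedule, this conversion uses only the batch sizes.

In particular, part (a) turns any clean rate $O(N^{-\beta})$ into (1).

### C. Scaling laws

We call a schedule *steady* if $\rho_t$ equals a constant $\rho$, $N_t\to\infty$, and $N_t=O(N_{t-1})$. For such a schedule put
$$A_t=n_0+\sum_{i=1}^tn_i\alpha_i^2\big(\mathbf 1\{\rho=0\}+\chi_i^2\big).$$

**Corollary 4 (Regular classes).** Let $\mathcal F$ be regular with exponent $\beta$, and let $b\ge18$.

(a) For every schedule, the nonincreasing $b$-achievable sequences are, up to a factor depending only on $\mathcal F$ and $b$, the nonincreasing solutions in $(0,1]$ of
$$\epsilon_t\ge S_t(\epsilon_t)^{-\beta}\quad\text{for all }t. \tag{3}$$

(b) For a steady schedule, let
$$\epsilon_t^*=\min\big\{A_t^{-\beta},\,N_t^{-\beta/(1+\beta)}\big\}.$$
Some $b$-achievable sequence is $O(\epsilon_t^*)$. Every nonincreasing $b$-achievable sequence that is $O(\epsilon_t^*)$ is $\Theta(\epsilon_t^*)$.

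For Hölder classes, the converse needs no guarantee outside $\mathcal F$.

**Corollary 5 (Hölder classes).** Let $\mathcal F$ consist of the densities $f:[0,1]^d\to[1/2,2]$ with $\|f-1\|_{C^s}\le1$. Let $\beta$ and $r_t^*$ be given by the table.

| Loss | Clean exponent $\beta$ | Recursive rate $r_t^*$ |
|---|---|---|
| TV | $s/(2s+d)$ | $N_t^{-s/(3s+d)}$ |
| $h^2$ | $2s/(2s+d)$ | $N_t^{-2s/(4s+d)}$ |
| KL | $2s/(2s+d)$ | $(N_t/\log(eN_t))^{-2s/(4s+d)}$ |

Suppose the schedule is steady and $A_t=O(N_t^\omega)$ for some $\omega<1/(1+\beta)$. For KL, suppose also that $\log((t+2)n_{t+1})=O(\log(eN_t))$. Write $r_t$ for the worst-case expected loss over $p\in\mathcal F$ and curators. Then some sequence of estimators has $r_t=O(r_t^*)$, and every such sequence has $\liminf_t r_t/r_t^*>0$.

The proofs are in Appendices A–C.

## IV. Discussion

### A. The effect of a vanishing real fraction

Take a regular class and a steady schedule with no curation, no detector and $\alpha_t=\Theta(N_t^{-\nu})$, where $\nu\ge0$. By Corollary 4, the optimal exponent is
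$$\beta\cdot\max\Big\{1-\nu,\ \frac1{1+\beta}\Big\}.$$
It falls linearly until $\nu=\beta/(1+\beta)$. Past this point, additional synthetic samples do not change the rate.

The lower bounds allow arbitrary randomized releases. They therefore also cover watermarks that are embedded in the released distribution under a key, provided the loss is that of the keyed distribution.

### B. Watermarking under curation

The factor $1+\chi_i^2$ of [4] splits into two parts in (2). The first part helps at accuracy $\epsilon$ only if the synthetic distribution is known to relative accuracy of order $\alpha_i\epsilon$. The second is unaffected by curation.

**Claim 1.** Consider the Hölder class of Corollary 5 under TV loss. Take a steady schedule with constant $\alpha_t=\alpha$ for $t\ge1$ and with $\rho>0$.

1. Without a detector, estimators that release members of $\mathcal F$ have worst-case loss bounded away from zero.
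2. Without a detector, the optimal exponent is $\beta/(1+\beta)$.
3. With any fixed detector satisfying $Q_0\ne Q_1$, the optimal exponent is $\beta$.

*Proof.* Item 2 is Corollary 5 with $A_t=n_0$. In item 3 we have $A_t=\Theta(N_t)$, so Corollary 4 attains the clean exponent. This cannot be exceeded even when the provenances are revealed.

For item 1, use the proof of Lemma 6 with $p_0=1$, $u=1/4$ and the packing (H2) of Appendix C at a small fixed scale $\eta$. The set $G^c$ in that proof is empty, and its second case applies at every stage. The divergence is therefore at most $n_0\theta^2$ for all $t$. For small $\eta$ this is below $\frac16\log M$, so the worst-case loss exceeds $\eta/8$. ∎

### C. Classes that are not regular

Some classes are not harmed by recursion. To estimate a uniform distribution on $[0,\tau]$ with $\tau\in[1/2,1]$, release the uniform distribution up to the largest sample. Synthetic samples never change this estimate. In this example $m(\epsilon)$ is of order $1/\epsilon$ and $H(\epsilon)$ is logarithmic.

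Under Definition 1, the clean exponent is lost whenever $m(\epsilon)$ exceeds the entropy estimate divided by $\epsilon$ by a polynomial factor.

**Proposition 1.** Suppose $H(\epsilon)\le\epsilon^{-\gamma+o(1)}$ and $m(\epsilon)=\epsilon^{-a+o(1)}$, where $\gamma\ge0$ and $a>\gamma+1$. Suppose the schedule is steady and $A_t$ is bounded. If a sequence $O(N_t^{-1/a'})$ with $a'>0$ is $b$-achievable for some $b$, then
$$a'\ge2a-\gamma-1>a.$$

*Proof.* We may take $\epsilon_t=\min\{1,CN_t^{-1/a'}\}$. In Theorem 1, $K\le\epsilon_t^{a-\gamma-2+o(1)}$, so $K\epsilon_t\to0$. If $\rho>0$, the indicators in $S_t(CK\epsilon_t)$ vanish for large $t$. Comparing the last sum in (2) with an integral gives
$$\epsilon_t^{-\max\{a'-1,0\}+o(1)}\ge S_t(CK\epsilon_t)\ge\epsilon_t^{-a+(\gamma+2-a)(1+1/J)+o(1)}.$$
Letting $J\to\infty$ yields $\max\{a'-1,0\}\ge2a-\gamma-2>0$. ∎

When $a=\gamma+2$, this gives $a'\ge a+1$, and Theorem 2 attains that exponent up to a factor $N_t^{o(1)}$. The law (1) thus also holds, at the level of exponents, when the entropy bound is tight only up to logarithms.

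### D. Limitations

Our masks are finely divided sets. They withstand selection of outputs and, in Theorem 3(a), reuse of old releases. They need not withstand editing of outputs or samples from other parties' generators. The atomless assumption excludes a fixed finite alphabet, so we do not address the Jensen gap conjecture of [4]. The estimator of Theorem 2 is not computationally efficient.

## Appendix A. Proof of the Lower Bound

We first bound the information that recursive sampling reveals about densities whose likelihood ratios are uniformly close to one. We then show that such a family lies near every class that is hard to learn from i.i.d. samples.

### A. An information inequality

**Lemma 6.** Let $p_0,p_1,\dots,p_M$ be densities, with $M\ge2$ and $|p_v-p_0|\le\theta p_0$ for some $0<\theta\le1/2$. Suppose $p_1,\dots,p_M$ are pairwise at TV distance at least $\eta>0$. Let $\ell$ be one of the three losses. Suppose that, under each $p_v$ with $v\ge1$ and every curator,
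$$E\,\ell(p_v,\hat P_i)\le r_i\quad(i<t),\qquad E\,\mathrm{TV}(p_v,\hat P_t)\le\eta/8.$$
Then, for every $u\in(0,1/4]$,
$$\log M\le576\,\theta^2\left(n_0+\sum_{i=1}^tn_i\left[\frac{\alpha_i^2}{u}\Big(\mathbf 1\Big\{\rho_i<\frac{3\alpha_i\theta}{u}\Big\}+\chi_i^2\Big)+\frac{\alpha_ir_{i-1}}{\Lambda(u)}\right]\right),$$
where $\Lambda(u)=\log(1/u)$ for KL and $\Lambda(u)=1$ otherwise.

*Proof.* Let $\mathbf P_0$ be the law of the observations up to stage $t$ and of the estimator's randomness, under $p_0$ without curation. We construct a curator for each $p_v$ and compare the resulting law $\mathbf P_v$ with $\mathbf P_0$.

Condition on the past at stage $i\ge1$ and drop the index $i$. Let $q=\hat P_{i-1}$, and take densities with respect to $\mu+q$. Put
$$\Delta=p_v-p_0,\qquad G=\{q\ge up_0\},\qquad z=p_0(G^c).$$
Under $\mathbf P_0$, a pair $(X,W)$ has density $\alpha p_0Q_1+(1-\alpha)qQ_0$. This is at least each of its two terms, and on $G$ it is at least $up_0\bar Q$.

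*Case 1: $\rho<3\alpha\theta/u$.* The curator leaves $q$ unchanged. The two densities of $(X,W)$ differ by $\alpha\Delta Q_1$. Integrating over $G$ and $G^c$ separately, their $\chi^2$ divergence is at most
$$\frac{\alpha^2\theta^2}{u}(1+\chi^2)+\alpha\theta^2z.$$

*Case 2: $\rho\ge3\alpha\theta/u$.* Let $\sigma=\int_G\Delta=-\int_{G^c}\Delta$, so that $|\sigma|\le\theta z$. The curator chooses
$$\tilde q=q+\frac{\alpha}{1-\alpha}\big(\sigma q-\Delta\mathbf 1_G\big).$$
This integrates to one, and $|\tilde q-q|\le2\alpha(\theta+\theta/u)q\le\rho q$. Since $\rho\le1$, it is an admissible distribution. The two densities of $(X,W)$ now differ by
$$\big[\alpha\Delta(Q_1-Q_0)\mathbf 1_G+\alpha\Delta Q_1\mathbf 1_{G^c}\big]+\alpha\sigma qQ_0.$$
We have $\sum_w(Q_1-Q_0)^2/\bar Q=\chi^2/(1-\alpha)^2\le4\chi^2$. The $\chi^2$ divergence is therefore at most
$$2\Big[\frac{4\alpha^2\theta^2\chi^2}{u}+\alpha\theta^2z\Big]+\frac{2\alpha^2\sigma^2}{1-\alpha}\le\frac{8\alpha^2\theta^2\chi^2}{u}+4\alpha\theta^2z.$$

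Next we bound $z$ by the loss. On $G^c$ we have $p_v\ge p_0/2$ and $q<up_0\le p_0/4$. Hence $\mathrm{TV}(p_v,q)\ge z/4$ and $h^2(p_v,q)\ge(2^{-1/2}-1/2)^2z\ge z/24$. With $\phi(x)=x-1-\log x\ge0$,
$$\mathrm{KL}(p_v\|q)\ge\int_{G^c}p_v\,\phi(q/p_v)\ge\frac z2\,\phi(2u)\ge\frac z{16}\log\frac1u.$$
The last step uses $\phi(x)\ge\frac14\log(1/x)$ for $x\le1/2$. In all cases $z\le24\,\ell(p_v,q)/\Lambda(u)$.

Stage $0$ contributes at most $n_0\theta^2$ to the divergence. The chain rule and $\mathrm{KL}\le\chi^2$ now give $\mathrm{KL}(\mathbf P_v\|\mathbf P_0)\le96\,\theta^2\Sigma$, where $\Sigma$ is the quantity in large parentheses in the statement.

Finally, draw $V$ uniformly from $\{1,\dots,M\}$. Let $\hat V$ index the member of $p_1,\dots,p_M$ nearest to $\hat P_t$. By Markov's inequality, $\hat V=V$ with probability at least $3/4$ when the data follow $\mathbf P_V$. The probability is $1/M$ when they follow $\mathbf P_0$. By data processing,
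$$\frac1M\sum_{v=1}^M\mathrm{KL}(\mathbf P_v\|\mathbf P_0)\ge\mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/M)\big)\ge\frac16\log M.$$
Indeed, the middle term exceeds $0.13$ for $M=2$ and exceeds $\frac34\log M-0.57$ for $M\ge3$. ∎

### B. Localization from i.i.d. samples

Call a set of densities *$(\theta,\xi)$-flat* if $\int(f-(1+\theta)f')_+\le\xi$ for all its members $f,f'$. Such a set has TV diameter at most $\theta+\xi$.

**Lemma 7.** Let $\mathcal C$ be a nonempty finite set of densities, and suppose
$$\frac{3\log(2|\mathcal C|^2/\delta)}{\xi n}\le\theta\le1.$$
From $n$ i.i.d. samples of $p$ one can compute a subset of $\mathcal C$ that is always $(\theta,9\xi)$-flat. It contains any given $f\in\mathcal C$ with $\mathrm{TV}(p,f)\le\xi$ with probability at least $1-\delta$.

*Proof.* Let $\hat p$ be the empirical distribution. Let $T$ range over the sets $\{f>(1+\theta)f'\}$ with $f,f'\in\mathcal C$. Keep those $f$ for which
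$$|\hat p(T)-f(T)|\le\theta f(T)/3+3\xi\quad\text{for all }T.$$
If $f$ and $f'$ are both kept, then $(1-\theta/3)f(T)\le(1+\theta/3)f'(T)+6\xi$. Since $\theta\le1$, this gives $f(T)\le(1+\theta)f'(T)+9\xi$, which proves flatness.

Put $L=\log(2|\mathcal C|^2/\delta)$. By Bernstein's inequality, with probability at least $1-\delta$ every $T$ satisfies
$$|\hat p(T)-p(T)|\le\sqrt{\frac{2p(T)L}{n}}+\frac Ln\le\frac{\theta p(T)}4+\frac{3L}{\theta n}\le\frac{\theta p(T)}4+\xi.$$
On this event, every $f$ within $\xi$ of $p$ is kept. ∎

### C. Proof of Theorem 1

Constants in this proof depend only on $b$ and $J$, and we take $C$ sufficiently large. Put
$$\epsilon=\epsilon_t,\qquad R=45+144b,\qquad\xi_j=R^j\epsilon,\qquad n=\Big\lfloor\frac{m-1}{J+1}\Big\rfloor\ge\frac m{2(J+1)}.$$

*Step 1: an i.i.d. procedure.* Let $\mathcal C_0$ be a smallest $\epsilon$-cover of $\mathcal F$. For $j=0,\dots,J$ we define $\mathcal C_{j+1}\subseteq\mathcal C_j$. If $|\mathcal C_j|\le1$, set $\mathcal C_{j+1}=\mathcal C_j$. Otherwise put
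$$L_j=\log|\mathcal C_j|,\qquad\theta_j=\frac{C_1L_j}{\xi_jn},\qquad C_1=6+3\log_2(6J+6).$$
Since $L_j\le H(\epsilon)$ and $K\epsilon\le1/C$,
$$\theta_j\le2(J+1)C_1K\epsilon\le1/6. \tag{4}$$
Apply Lemma 7 to $\mathcal C_j$ with $n$ fresh samples and parameters $\theta_j$, $\xi_j$ and $\delta=1/(3J+3)$. Let $\mathcal C_{j+1}$ be a maximal subset of the output whose pairwise distances are at least $(R-1)\xi_j$.

For $p\in\mathcal F$, induction shows that, with probability at least $2/3$, $d(p,\mathcal C_j)\le\xi_j$ for all $j\le J+1$. If $|\mathcal C_{J+1}|\le1$ for every value of the samples, we would have an estimator with accuracy $\xi_{J+1}\le C\epsilon$ that uses fewer than $m$ samples. This contradicts the definition of $m$. Fix sample values for which $|\mathcal C_{J+1}|\ge2$.

*Step 2: a large flat set.* Flatness and separation of $\mathcal C_{J+1}$ give $(R-1)\xi_J\le\theta_J+9\xi_J$. Thus $\theta_J\ge\xi_J$, and
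$$L_J\ge\epsilon^2n/C_1\ge cL_0/K.$$
Some $j<J$ therefore satisfies $L_{j+1}\ge(c/K)^{1/J}L_j$. For this $j$,
$$\frac{L_{j+1}}{\theta_j^2}=\frac{L_{j+1}\,\xi_j^2n^2}{C_1^2L_j^2}\ge cK^{-1/J}\,\frac{\epsilon^2m^2}{L_0}=\frac{c\,m}{K^{1+1/J}}. \tag{5}$$

*Step 3: clipping.* Fix $p_0\in\mathcal C_{j+1}$. For each $f\in\mathcal C_{j+1}$, let $g_f$ be $f$ clipped pointwise to the interval $[p_0/(1+\theta_j),\,(1+\theta_j)p_0]$. Put $p_f=g_f/\int g_f$.

Flatness gives $\int|f-g_f|\le18\xi_j$. Normalizing changes $g_f$ by at most $18\xi_j$ in $L^1$, so $\mathrm{TV}(f,p_f)\le18\xi_j$. Also, $p_f$ lies between $(1+\theta_j)^{-2}p_0$ and $(1+\theta_j)^2p_0$. Hence
$$|p_f-p_0|\le3\theta_jp_0,\qquad\mathrm{TV}(p_f,p_{f'})\ge\eta:=(R-37)\xi_j\quad(f\ne f').$$

*Step 4: the information inequality.* Under $p_f$, the expected TV loss at stage $i\le t$ is at most
$$\epsilon_i+18b\xi_j\le(1+18bR^J)\epsilon_i,$$
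because the sequence is nonincreasing. At stage $t$ it is also at most $(1+18b)\xi_j=\eta/8$. Apply Lemma 6 to the densities $p_f$, with $u=1/4$ and $\theta=3\theta_j$. This gives
$$L_{j+1}\le C\theta_j^2\,S_t(36\theta_j).$$
By (4), $36\theta_j\le CK\epsilon$. Since $S_t$ is nondecreasing in its argument, (5) completes the proof. ∎

## Appendix B. Proofs of the Upper Bounds

### A. Useful lemmas

**Lemma 8.** For distributions $p,q$, a set $\mathcal M\not\ni x_*$ and $u\in(0,1]$,
$$\mathrm{TV}(p,q^{\mathcal M})\le2\,\mathrm{TV}(p,q)+p(\mathcal M),\qquad h^2(p,q^{\mathcal M})\le10\,h^2(p,q)+8p(\mathcal M),$$
$$\mathrm{KL}\big(p\,\|\,(1-u)q^{\mathcal M}+uq\big)\le\mathrm{KL}(p\|q)+p(\mathcal M)\log(1/u).$$

*Proof.* We have $\mathrm{TV}(q,q^{\mathcal M})=q(\mathcal M)$, and so $h^2(q,q^{\mathcal M})\le2q(\mathcal M)$. Moreover, $q(\mathcal M)$ is at most $p(\mathcal M)+\mathrm{TV}(p,q)$ and at most $2p(\mathcal M)+2h^2(p,q)$. The first two bounds follow from the triangle inequalities for TV and $h$. For the third, the mixture is at least $q$ off $\mathcal M$ and at least $uq$ on $\mathcal M$. ∎

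**Lemma 9.** Let $Z_1,\dots,Z_n$ be i.i.d. from $f\in\mathcal F$, and let $\mathcal M$ be an independent $(\delta,\lambda)$-mask. There are i.i.d. $\mathrm{Ber}(\delta)$ variables $B_1,\dots,B_n$, independent of the samples, such that the expected number of indices with $B_s\ne\mathbf 1\{Z_s\in\mathcal M\}$ is at most $n^2\lambda$.

*Proof.* Let $B_s=\mathbf 1\{Z_s\in\mathcal M\}$ if $Z_s$ is the first sample in its cell, and use a fresh coin otherwise. Given the samples, these variables are i.i.d. $\mathrm{Ber}(\delta)$. Any two samples share a cell with probability at most $\lambda$. ∎

**Lemma 10.** Let each of $D_1,\dots,D_k$ be a sum of martingale differences bounded by $2$ in absolute value, with total conditional variance at most a constant $V$. Then
$$E\max_s|D_s|\le2\sqrt{V\log(2k)}+4\log(2k).$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $Ee^{\pm yD_s}\le e^{y^2V}$ for $0<y\le1/2$. Jensen's inequality gives $E\max_s|D_s|\le\log(2k)/y+yV$. Take $y=\min\{1/2,\sqrt{\log(2k)/V}\}$. ∎

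### B. Proof of Theorem 2

Draw independent masks in advance, with $\mathcal M_t$ an $(\epsilon_t,\,2^{-t-1}n_{t+1}^{-2})$-mask. At stage $t$, take a smallest $\epsilon_t$-cover $\mathcal C$. Let $T$ range over the sets $\{f>f'\}$ with $f,f'\in\mathcal C$. There are at most $e^{2H(\epsilon_t)}$ of these.

Given estimates $\hat L(T)$ of $p(T)$, let $\hat f\in\mathcal C$ minimize $\max_T|f(T)-\hat L(T)|$. Release $\hat P_t=\hat f^{\mathcal M_t}$.

Put $D=\max_T|\hat L(T)-p(T)|$, and let $f^*\in\mathcal C$ be nearest to $p$. Using the set $\{\hat f>f^*\}$ gives $\mathrm{TV}(\hat f,f^*)\le2\,\mathrm{TV}(p,f^*)+2D$. Hence
$$\mathrm{TV}(p,\hat f)\le3d(p,\mathcal F)+3\epsilon_t+2D.$$
Since $Ep(\mathcal M_t)=\epsilon_t$, Lemma 8 reduces the theorem to showing
$$ED\le3d(p,\mathcal F)+\epsilon_t+C\sqrt{(1+H(\epsilon_t))/S_t(\epsilon_t)}. \tag{6}$$
We may assume $S_t(\epsilon_t)\ge1+H(\epsilon_t)$, since the theorem is trivial otherwise.

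We give three choices of $\hat L$. Each is a sum over samples divided by a deterministic normalizer. The three normalizers add up to at least $S_t(\epsilon_t)$, and we use the choice with the largest one.

*Subtracting the release.* Use stage $0$ and the stages $1\le i\le t$ with $\rho_i\le\alpha_i\epsilon_t$. Each sample contributes
$$\alpha_i\big(\mathbf 1_T(X)-(1-\alpha_i)\hat P_{i-1}(T)\big),$$
which at stage $0$ means $\mathbf 1_T(X)$. The conditional variance is at most $\alpha_i^2$. The conditional mean differs from $\alpha_i^2p(T)$ by at most $\alpha_i\rho_i\le\alpha_i^2\epsilon_t$, and by zero at stage $0$. The normalizer is the sum of $n_i\alpha_i^2$ over these stages. Lemma 10 gives (6).

*Using the detector.* At stage $i\ge1$, let $\pi(w)=\alpha_iQ_{1,i}[w]/\bar Q_i[w]$. Under $\bar Q_i$, this has mean $\alpha_i$ and variance $v_i=\alpha_i^2\chi_i^2\le\alpha_i(1-\alpha_i)$. Put $w_i=v_i/(1-\alpha_i)$. Then
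$$E_{Q_{0,i}}\pi=\frac{E_{\bar Q_i}[\pi(1-\pi)]}{1-\alpha_i}=\alpha_i-w_i.$$
The weight $\psi=\pi-\alpha_i+w_i$ therefore satisfies
$$|\psi|\le1,\qquad E_{Q_{0,i}}\psi=0,\qquad\alpha_iE_{Q_{1,i}}\psi=w_i,\qquad E_{\bar Q_i}\psi^2=v_i+w_i^2\le w_i.$$
Each sample contributes $\psi(W)\mathbf 1_T(X)$. Whatever the curator does, this has conditional mean $w_ip(T)$ and conditional variance at most $w_i$. The normalizer is $\sum_{i=1}^tn_iw_i$. Lemma 10 gives (6).

*Using the masks.* Each sample at stage $i\ge1$ contributes $\mathbf 1\{X\in T\cap\mathcal M_{i-1}\}$. The normalizer is $S'=\sum_{i=1}^tn_i\alpha_i\epsilon_{i-1}$. Synthetic samples avoid the mask. The contribution therefore equals $Y\mathbf 1\{Z\in T\cap\mathcal M_{i-1}\}$, where $Y\sim\mathrm{Ber}(\alpha_i)$ and $Z\sim p$ are independent of each other and of the masks.

Fix $f\in\mathcal F$. Couple each $Z$ with some $Z'\sim f$ so that they differ with probability $\mathrm{TV}(p,f)$. Apply Lemma 9 to the $Z'$ in each batch to obtain coins $B$. The variables $YB\,\mathbf 1_T(Z')$ are independent across samples. They have mean $\alpha_i\epsilon_{i-1}f(T)$ and variance at most $\alpha_i\epsilon_{i-1}$. Simultaneously for all $T$, each differs from the actual contribution by at most
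$$Y\mathbf 1\{Z\ne Z'\}\big(\mathbf 1\{Z\in\mathcal M_{i-1}\}+\mathbf 1\{Z'\in\mathcal M_{i-1}\}\big)+\mathbf 1\big\{B\ne\mathbf 1\{Z'\in\mathcal M_{i-1}\}\big\}.$$
The sum of these errors has expectation at most $2\,\mathrm{TV}(p,f)S'+1$. Lemma 10 gives
$$ED\le3\,\mathrm{TV}(p,f)+1/S'+C\sqrt{(1+H(\epsilon_t))/S'}.$$
Taking the infimum over $f$ proves (6). ∎

### C. Proof of Theorem 3

*Construction.* For each level $l\ge1$, let $e_l=2^{-l}$ in part (a) and $e_l=l2^{-l}$ in part (b). Put $k_l=k(e_l)+l$ and $m_l=2^{l+3}k_l$. Draw independent $(2^{-l},\,2^{-l}m_l^{-2})$-masks $\mathcal D_l$.

Level $l$ is *full* once the corpus contains $k_l$ samples in $\mathcal D_l$. At that point, run the base estimator on the first $k(e_l)$ of them and call the result $\hat f_l$. Fix any $\hat f_0\in\mathcal F$.

Let $I_t$ be the largest full level at stage $t$, or $0$ if there is none. It is finite because $k_l\ge l$, and it is nondecreasing in $t$. Put $\mathcal M_t=\bigcup_{l>I_t}\mathcal D_l$ and release
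$$\hat P_t=(1-u_t)\,\hat f_{I_t}^{\mathcal M_t}+u_t\,\hat f_{I_t}.$$
Here $u_t=0$ in part (a), and $u_t=1/(2n_{t+1}(t+2)^2)$ in part (b).

*The selected real samples are nearly i.i.d.* List the real samples in order of arrival as the beginning of an infinite i.i.d. sequence $Z_1,Z_2,\dots$. Apply Lemma 9 to $\mathcal D_l$ and the first $m_l$ of them. Extend the resulting coins by independent $\mathrm{Ber}(2^{-l})$ coins. The samples whose coin equals one are i.i.d. from $p$. Let $f_l^*$ be the base estimator applied to the first $k(e_l)$ of these, with the same internal randomness as $\hat f_l$. Then $E\,\ell(p,f_l^*)\le e_l$.

Let $\mathcal E_l$ be the event that the first $m_l$ coins agree with the indicators of $\mathcal D_l$ and contain at least $k_l$ ones. The expected number of ones is $8k_l$. Lemma 9 and the Chernoff bound give
$$P(\mathcal E_l^c)\le2^{-l}+e^{-k_l}\le2^{1-l}.$$

*Synthetic samples are excluded.* Let $\mathcal L_l$ be the event that a synthetic sample falls in $\mathcal D_l$ at some stage $s+1$ with $I_s<l$.

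In part (a), $I_s<l$ implies that all of $\hat P_0,\dots,\hat P_s$ vanish on $\mathcal D_l$. Thus $P(\mathcal L_l)=0$, including under adversarial insertion.

In part (b), $I_s<l$ implies $\tilde P_{s+1}(\mathcal D_l)\le2u_s\Gamma p(\mathcal D_l)$. Thus
$$P(\mathcal L_l)\le\sum_{s\ge0}2n_{s+1}u_s\Gamma2^{-l}\le\Gamma2^{-l}.$$

Suppose that $I_t=l\ge1$ and that $\mathcal L_l$ does not occur. At the first stage at which the largest full level equals $l$, every sample in $\mathcal D_l$ is real. If $\mathcal E_l$ also occurs, then $\hat f_l=f_l^*$.

*The loss.* The hypothesis is $N_t\ge2m_j$. By the Chernoff bound, fewer than $m_j$ real samples have arrived with probability at most $e^{-N_t/8}\le2^{-j}$. Otherwise level $j$ is full on $\mathcal E_j$. Hence $P(I_t<j)\le3\cdot2^{-j}$, and
$$Ep(\mathcal M_t)\le P(I_t<j)+\sum_{l>j}2^{-l}\le4\cdot2^{-j}.$$
The loss of any $\hat f_l$ is at most $\bar\ell$, where $\bar\ell=2$ in part (a) and $\bar\ell=\log\Gamma$ in part (b). Therefore
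$$E\,\ell(p,\hat f_{I_t})\le\bar\ell\,P(I_t<j)+\sum_{l\ge j}\Big(e_l+\bar\ell\,P(\mathcal E_l^c\cup\mathcal L_l)\Big).$$
This is at most $C2^{-j}$ in part (a) and at most $C_\Gamma\,j2^{-j}$ in part (b). Lemma 8 completes the proof. ∎

## Appendix C. Proofs of the Scaling Laws

For a steady schedule and $0<x<1$, comparison with an integral gives
$$\sum_{i=1}^tn_i\alpha_iN_{i-1}^{-x}\le C\sum_{i=1}^t(N_i-N_{i-1})N_i^{-x}=O(N_t^{1-x}). \tag{7}$$

### A. Proof of Corollary 4

(a) If (3) holds, then $(1+H(\epsilon_t))/S_t(\epsilon_t)\le C\epsilon_t^2$. By Theorem 2, $\min\{1,C\epsilon_t\}$ is $18$-achievable.

Conversely, let $(\epsilon_t)$ be nonincreasing and $b$-achievable. When $\epsilon_t$ is below a constant, Theorem 1 applies with $J=1$ and bounded $K$. It gives
$$\epsilon_t\ge c\,S_t(\epsilon_t/c)^{-\beta} \tag{8}$$
for some $c\le1$. After decreasing $c$, this holds for all $t$, since $S_t\ge1$. The quantity (2) is monotone in $\theta$ and in the sequence. Hence $\min\{1,\epsilon_t/c\}$ solves (3).

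(b) For the sequence $\epsilon^*$,
$$S_t(\epsilon_t^*)\ge\max\{A_t,\,N_t\epsilon_t^*\}\ge(\epsilon_t^*)^{-1/\beta},$$
so (3) holds.

Conversely, suppose $\epsilon_t=O(\epsilon_t^*)$. Then $\epsilon_t\to0$. If $\rho>0$, the indicators in $S_t(\epsilon_t/c)$ therefore vanish for large $t$. By (7), $S_t(\epsilon_t/c)=O(A_t+N_t^{1/(1+\beta)})$. Now (8) gives $\epsilon_t\ge c\epsilon_t^*$. ∎

### B. Proof of Corollary 5

We use two standard facts about this class [15], [17].

- **(H1)** For each of the three losses, an estimator with values in $\mathcal F$ has worst-case expected loss $O(k^{-\beta})$ from $k$ i.i.d. samples.
- **(H2)** For every small $\eta$, the class contains $M\ge\exp(c\eta^{-d/s})$ densities that satisfy $\|f-1\|_\infty\le C\eta$ and are pairwise at TV distance at least $\eta$.

Let $\Lambda_t=\log(eN_t)$ for KL and $\Lambda_t=1$ otherwise. Then $r_t^*=(\Lambda_t/N_t)^{\beta/(1+\beta)}$.

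*Upper bound.* Apply Theorem 3 with $k(\epsilon)=\lceil C\epsilon^{-1/\beta}\rceil$ and the largest admissible $j$. Such a $j$ exists for all but finitely many $t$, and the losses at the remaining stages are finite.

For TV and $h^2$, this gives $2^{-j}=\Theta(r_t^*)$. For KL, we have $j=\Theta(\Lambda_t)$ and $N_t=\Theta\big(j\,(j2^{-j})^{-1-1/\beta}\big)$. Hence $j2^{-j}=\Theta(r_t^*)$, and the assumption on $n_{t+1}$ bounds the loss by $O(j2^{-j})$.

*Lower bound.* Suppose $r_t=O(r_t^*)$, and suppose that $r_t\le\kappa r_t^*$ for infinitely many $t$, where $\kappa>0$. For such $t$, put $\eta=8\kappa r_t^*$ for TV and $\eta=8\sqrt{\kappa r_t^*}$ otherwise. The expected TV loss at stage $t$ is then at most $\eta/8$. In all three cases, $\eta^{-(2+d/s)}\ge c(\kappa r_t^*)^{-1/\beta}$.

Apply Lemma 6 to the densities in (H2), with $p_0=1$, $\theta=C\eta$ and $u=N_t^{-\zeta}$. Choose $\zeta>0$, independently of $\kappa$, so that $\omega+\zeta<1/(1+\beta)$ and $\theta/u\to0$. If $\rho>0$, the indicators vanish for large $t$. If $\rho=0$, they are accounted for in $A_t$. Since $\Lambda(u)=\Theta(\Lambda_t)$ for large $t$, (7) gives
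$$(\kappa r_t^*)^{-1/\beta}\le C\Big(A_tN_t^{\zeta}+\frac{N_tr_t^*}{\Lambda_t}\Big)\le C(r_t^*)^{-1/\beta}$$
for all sufficiently large such $t$. The constant does not depend on $\kappa$. Hence $\kappa$ is bounded below, and $\liminf_t r_t/r_t^*>0$. ∎
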